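# A Covariance Proof of Optimal Balancing Weights for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under homoscedasticity, the most efficient balancing weight for a continuous treatment is the rescaled treatment residual, and its estimand is the partially linear regression coefficient. Yu (2025) obtains this theorem with Lagrange multipliers in a function space. We prove it by substituting three variables into one covariance identity and expanding one square. The proof gives existence, global optimality, uniqueness and the exact efficiency loss of every competing weight. It uses no multipliers, functional derivatives, projection theorem or equality case of an inequality.

**Keywords:** *Balancing weights; Conditional covariance; Partially linear regression*

## 1 Introduction

The effect of a continuous treatment $D$ on an outcome $Y$ is often reported as an average slope, adjusted for covariates $X$. There are many such averages, and some can be estimated much more precisely than others. It is therefore useful to know which is the most precise, and why.

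For categorical treatments, the answer is given by overlap weights and their generalizations (Crump et al., 2006; Li et al., 2018; Li and Li, 2019). For continuous treatments, Hines et al. (2024, 2026) represent each average slope by a weight on the outcome and find the optimal weight, allowing for heteroscedasticity. Theorem 1 of Yu (2025) is the homoscedastic case, in which the optimal estimand is the coefficient in the partially linear regression of Robinson (1988). Yu's proof differentiates a Lagrangian on a Hilbert space and solves for a scalar multiplier and a function-valued one. Yu (2026a) develops the heteroscedastic case further.

In this paper, we derive the theorem from an elementary fact: to compute a covariance, it is enough to center either one of the two variables. The candidate weight is a centered and rescaled treatment, so averaging any variable $Z$ against it computes a conditional covariance with $D$. Taking $Z$ to be the outcome gives the estimand. Taking $Z$ to be the treatment shows that the candidate is feasible. Taking $Z$ to be a competing weight, and expanding a square, shows that it is optimal.

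The final expansion is the classical Gauss–Markov argument, and we claim no novelty for it. Its closest use that we know of is in Vianna (2026, Section 2.2), for a standardized treatment without covariates. Yu (2026b, Proposition 2) also gives the minimum-norm result without covariates, and Chattopadhyay and Zubizarreta (2023) give a finite-sample counterpart for binary treatments. Our contribution is to handle arbitrary covariates with a single identity that supplies every input to that expansion, as well as the formula for the estimand.

Section 2 defines the weights, and Section 3 states the results. Section 4 compares the argument with earlier ones, and Section 5 concludes. Appendix A proves the main theorem. Appendix B proves the extensions, on which the main theorem does not depend.

## 2 A Class of Balancing Weights

Let $(Y,D,X)$ have distribution $P$, with $Y,D\in\mathbb R$ and $X\in\mathbb R^p$. Write

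$$
\mu(D,X)=\mathbb E[Y|D,X],\qquad e(X)=\mathbb E[D|X],\qquad K=\mathbb E[\operatorname{Var}(D|X)].
$$

**Assumption 1.** *$Y$ and $D$ are square integrable, and $K>0$.*

Yu (2025) relies on the same conditions. That paper assumes that $\mu$ is square integrable and that the conditional variance of $Y$ is constant, and its proof uses $\mathbb E[D^2]$ and assumes $K>0$. Appendix B shows that the moment condition on $D$ can be relaxed. We do not require $D$ to have a density.

The class of balancing weights in Hines et al. (2024) and Yu (2025) is

$$
\mathcal A=\big\{\alpha\in L_2(P_{D,X}) : \mathbb E[\alpha D]=1,\ \ \mathbb E[\alpha|X]=0\big\}. \tag{1}
$$

Here $\alpha$ abbreviates $\alpha(D,X)$, and weights that agree almost surely are identified. The estimand attached to $\alpha$ is $\mathbb E[\alpha Y]$. Under further regularity conditions, those papers interpret it as a weighted average derivative of $\mu$. Our proofs do not use this interpretation.

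## 3 Efficiency Bounds and Optimal Weights

### 3.1 The Variance Criterion

Following Crump et al. (2006), Yu (2025) ranks weights by the contribution of outcome noise to the efficiency bound,

$$
V_S(\alpha)=\mathbb E\big[\alpha^2(Y-\mu(D,X))^2\big]=\mathbb E[\alpha^2 v(D,X)], \tag{2}
$$

where $v(D,X)=\operatorname{Var}(Y|D,X)$. The second equality follows by conditioning on $(D,X)$.

### 3.2 The Optimal Weight

The following is Theorem 1 of Yu (2025), with the efficiency loss (5) added.

**Theorem 1 (Optimal Balancing Weight).** *Suppose that Assumption 1 holds and that $v(D,X)=\sigma^2$ is constant. Then $V_S$ is minimized over $\mathcal A$ by*

$$
\alpha^*(d,x)=\frac{d-e(x)}{K}, \tag{3}
$$

*whose estimand is*

$$
\tau^*=\mathbb E[\alpha^*Y]=\frac{\mathbb E[\operatorname{Cov}(D,Y|X)]}{\mathbb E[\operatorname{Var}(D|X)]}. \tag{4}
$$

*Moreover, every $\alpha\in\mathcal A$ satisfies*

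$$
V_S(\alpha)=\frac{\sigma^2}{K}+\sigma^2\,\mathbb E[(\alpha-\alpha^*)^2], \tag{5}
$$

*so the minimizer is unique when $\sigma^2>0$.*

Equation (5) also explains the form of the solution. Since $\alpha-\alpha^*$ is the conditionally centered version of $\alpha-D/K$, the loss from using $\alpha$ is $\sigma^2\,\mathbb E[\operatorname{Var}(\alpha-D/K\,|\,X)]$. When $\sigma^2>0$, an optimal weight can therefore differ from $D/K$ only by a function of the covariates, and the balance constraint determines that function.

### 3.3 When Treatments are Categorical

Yu's proof of Theorem 1 has a second part, which recovers the categorical results of Crump et al. (2006) and Li and Li (2019). These are outside the statement of the theorem, but we include them for completeness.

Let $D\in\{1,\dots,J\}$ with $J\ge2$ and $e_j(X)=P(D=j|X)>0$. For an integrable tilting function $w(X)$, define

$$
\alpha_{jk}=w(X)\left(\frac{\mathbb I(D=j)}{e_j(X)}-\frac{\mathbb I(D=k)}{e_k(X)}\right),
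\qquad
S(X)=\sum_{j=1}^J\frac{v(j,X)}{e_j(X)}.
$$

**Proposition 1.** *Suppose that $0<S<\infty$ almost surely and $\mathbb E[1/S]<\infty$. Subject to $\mathbb E[w]=1$, the total variance $\sum_{j<k}V_S(\alpha_{jk})$ is uniquely minimized by $w^*=S^{-1}/\mathbb E[S^{-1}]$.*

If $v$ is a positive constant, the conditions hold automatically because $S\ge v$. Then $w^*\propto(\sum_j1/e_j)^{-1}$, which gives the generalized overlap weights. For $J=2$, this reduces to $w^*\propto e_1e_2$.

### 3.4 When Outcomes are Heteroscedastic

Hines et al. (2024, Theorem 2) and Yu (2026a, Theorem 1) obtain the homoscedastic result as a special case of a heteroscedastic one. Under the variance bounds assumed by Yu (2026a), the implication also runs the other way, with no further optimization.

**Corollary 1.** *Suppose that Assumption 1 holds and that $v$ is bounded above and away from zero. Put*

$$
\tilde e(X)=\frac{\mathbb E[D/v\,|\,X]}{\mathbb E[1/v\,|\,X]},\qquad
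\tilde K=\mathbb E\left[\frac{(D-\tilde e(X))^2}{v}\right].
$$

*Then $V_S$ has the unique minimizer $(D-\tilde e(X))/(v\tilde K)$ in $\mathcal A$, and its minimum is $1/\tilde K$.*

## 4 Discussion of the Proof

The proof in Yu (2025) forms a Lagrangian, computes its Gâteaux derivative, extracts a pointwise first-order condition, solves for two multipliers and evaluates the estimand. Passing from the stationary point to a global minimum takes an additional convexity argument, which is left implicit there. Appendix A needs none of this variational machinery, because it compares the candidate directly with every feasible weight.

A more demanding benchmark is the Cauchy–Schwarz method, familiar from the binary case (Li et al., 2018, Corollary 1). Adapted to $\mathcal A$, it replaces $D$ by $D-e(X)$ in the constraint and deduces $1\le K\,\mathbb E[\alpha^2]$. Table 1 sets out the work that each method requires.

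**Table 1: Steps in Three Proofs of Theorem 1**

| Claim | Lagrangian | Cauchy–Schwarz | Appendix A |
|---|---|---|---|
| Estimand | Separate calculation | Separate calculation | $Z=Y$ in (A.1) |
| Feasibility | Solve for two multipliers | Separate calculation | $Z=D$ in (A.1) |
| Optimality | Functional derivative and convexity | Rewrite the constraint and apply the inequality | $Z=\alpha$ in (A.1), then one square |
| Uniqueness | Strict convexity | Use the equality case and fix the scale | The same square |

The gain over the Lagrangian proof is the removal of its main tools. The gain over Cauchy–Schwarz is smaller: three calculations become one, and the inequality and its equality case are replaced by an exact identity.

This comparison has two limits. Without covariates, our optimality step is that of Vianna (2026) and does not improve on it. Also, we know the results of Hines et al. (2024, 2026) and Yu (2026a,b) from their main texts and have not seen their proofs, so we cannot certify that our proof is simpler than those.

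## 5 Conclusion

Every balancing weight is centered given the covariates and has expected conditional covariance one with the treatment. All balancing weights therefore have the same inner product with the rescaled treatment residual. As that residual is itself a balancing weight, it is the one of smallest norm. Under homoscedasticity, this is exactly the optimality of the partially linear regression coefficient.

## A Appendix: Proof of the Main Theorem

*Proof of Theorem 1.* A covariance is the mean of a product in which at least one factor has been centered. Centering $D$ given $X$ yields, for every square-integrable $Z$,

$$
\mathbb E[\alpha^*Z]=\frac{\mathbb E[\operatorname{Cov}(D,Z|X)]}{K}. \tag{A.1}
$$

- With $Z=Y$, this is (4).
- With $Z=D$, it reads $\mathbb E[\alpha^*D]=1$. Since $\mathbb E[\alpha^*|X]=0$, we have $\alpha^*\in\mathcal A$.
- With $Z=\alpha\in\mathcal A$, which is already centered given $X$, the numerator is $\mathbb E[D\alpha]=1$. Thus $\mathbb E[\alpha^*\alpha]=1/K$ for every $\alpha\in\mathcal A$, including $\alpha^*$.

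Consequently, for every $\alpha\in\mathcal A$,

$$
\mathbb E[(\alpha-\alpha^*)^2]=\mathbb E[\alpha^2]-\frac2K+\frac1K=\mathbb E[\alpha^2]-\frac1K. \tag{A.2}
$$

Multiplying by $\sigma^2$ and using (2) gives (5). Hence $\alpha^*$ is a minimizer, and it is the only one if $\sigma^2>0$. $\square$

## B Appendix: Extensions

*Proof of Proposition 1.* The two indicators in $\alpha_{jk}$ have product zero, so (2) gives

$$
V_S(\alpha_{jk})=\mathbb E\left[w^2\left(\frac{v(j,X)}{e_j(X)}+\frac{v(k,X)}{e_k(X)}\right)\right].
$$

Each level belongs to $J-1$ pairs, so the total variance is $(J-1)\,\mathbb E[Sw^2]$. Put $c=1/\mathbb E[1/S]$. Then $Sw^*=c$ and $\mathbb E[w^*]=1$, and

$$
Sw^2=S(w-w^*)^2+2cw-cw^*.
$$

If $\mathbb E[w]=1$, taking expectations gives $\mathbb E[Sw^2]=\mathbb E[S(w-w^*)^2]+c$, where both sides may be infinite. Since $S>0$, the minimum is attained exactly at $w=w^*$. $\square$

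*Proof of Corollary 1.* We absorb the variance into the measure, in the spirit of generalized least squares (Aitken, 1935). Let $m=\mathbb E_P[1/v]$ and define the probability measure $dQ=dP/(mv)$. By the bounds on $v$, the measures $P$ and $Q$ have the same null sets and the same square-integrable functions. The map $\alpha\mapsto\beta=mv\alpha$ is a bijection from $L_2(P_{D,X})$ to $L_2(Q_{D,X})$. For square-integrable $Z$,

$$
\mathbb E_P[\alpha Z]=\mathbb E_Q[\beta Z],\qquad V_S(\alpha)=\frac{\mathbb E_Q[\beta^2]}{m}.
$$

Taking $Z=D$, and then $Z=g(X)$ for all bounded measurable $g$, shows that $\alpha$ satisfies (1) under $P$ if and only if $\beta$ satisfies it under $Q$.

Bayes' formula gives $\mathbb E_Q[D|X]=\tilde e(X)$, and hence $\mathbb E_Q[\operatorname{Var}_Q(D|X)]=\tilde K/m$. This is positive, because $K>0$ means that $D$ is not almost surely a function of $X$.

The feasibility of $\alpha^*$ and Equation (A.2) involve only the law of $(D,X)$, so we may apply them under $Q$. They show that $\mathbb E_Q[\beta^2]$ has minimum $m/\tilde K$, attained only at $\beta=m(D-\tilde e(X))/\tilde K$. Dividing this minimizer by $mv$, and the minimum by $m$, gives the result. $\square$

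**Weaker Moment Conditions on the Treatment**

Theorem 1 remains valid if $\mathbb E[D^2]<\infty$ is replaced by $\mathbb E|D|<\infty$, $K<\infty$ and $\mathbb E|\alpha^*D|<\infty$. The last condition is necessary for $\alpha^*$ to belong to $\mathcal A$.

Under these conditions $\alpha^*$ is still square integrable. For each of $Z=Y$, $Z=D$ and $Z=\alpha\in\mathcal A$, the conditional second moment of $Z$ given $X$ is finite almost surely, and $\alpha^*Z$ is integrable. Taking expectations in $\mathbb E[\alpha^*Z|X]=\operatorname{Cov}(D,Z|X)/K$ therefore gives (A.1) in all three cases. Membership in $\mathcal A$ includes integrability of $\alpha D$, so $\mathbb E[\operatorname{Cov}(D,\alpha|X)]=\mathbb E[\alpha D]=1$ as before. The rest of Appendix A applies unchanged.
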